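# Constant-Factor Path Integral Control of Nonnegative Costs under Law-Invariant Coherent Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Path integral methods minimize the expected or exponentially weighted cost of a non-linear diffusion, provided that the control enters with the noise and has a matching quadratic cost. We prove that in this model, for any nonnegative state cost, a single path integral is enough to minimize every law-invariant coherent risk measure of the total cost up to a constant factor. For the conditional value-at-risk we give an explicit one-parameter family of controls and an explicit formula for the optimal value, both accurate to a factor 2. The formula uses only the distribution of the uncontrolled cost, and no formula in terms of that distribution can be more accurate. For general risk measures we characterize the attainable tails of the cost distribution up to large absolute constants. No constant depends on the dimension, the dynamics, the horizon or the risk measure.

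## 1 Introduction

A controlled stochastic system produces a distribution of costs, and an attitude to risk is a way of ranking such distributions. The classical ranking in control theory is by the expected exponential of the cost [10]. Much present work uses coherent risk measures instead [1], above all the conditional value-at-risk (CVaR), which is the mean of the worst fraction $\alpha$ of the outcomes [19].

Kappen [12] showed that, when noise and control cost are matched, the minimal expected cost is given by a path integral over the uncontrolled dynamics. Related representations are due to Föllmer [9] and to Boué and Dupuis [4]. Van den Broek, Wiegerinck and Kappen [5] extended the method to the exponential criterion, and found in simulations that its parameter trades the mode of the cost distribution against the tail. Later work connects this criterion with Rényi divergences [7, 13] and treats arbitrary measurable costs in the risk seeking case [6]. Two questions raised by [5] remain for general state costs. Which trade-offs between mode and tail are possible at all? Can path integrals achieve them?

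Exact methods for CVaR control use dynamic programming, with the accumulated running cost as an additional state [3, 16]. They are subject to the curse of dimensionality. Sampling methods with CVaR terms are used in robotics [21, 22], but we know of no bound on their distance from the optimal feedback control. If the control cost is merely averaged, then CVaR or a chance constraint on the state leads back to a risk neutral problem [15, 18]. This reduction fails when the control cost is itself part of the risk, as it is in [5].

Here we answer both questions up to constants, for all nonnegative state costs in the model of [5]. For CVaR the constant is 2 (Theorem 3.1). For arbitrary law-invariant coherent risk measures it is below $2\cdot10^7$ (Theorem 4.1 and Corollary 4.2), so the interest of that result lies in its uniformity. In both cases the comparison is with all admissible controls.

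Several ingredients have precedents. The function $g$ of section 3 is the error probability of a one-sided sequential test [20] with a minimum sample size. Building a feedback from a solution of the heat equation is familiar from portfolio theory [17]. The normal quantile transform of a bounded martingale, used in section 4, appears in work on Gaussian isoperimetry and noise stability [2, 8].

Section 2 describes the model. Section 3 treats CVaR and section 4 general risk measures. Section 5 uses piecewise constant costs to show that the factor 2 is sharp and that tuning the exponential criterion is not enough. Section 6 discusses limitations.

## 2 RISK AVERSE STOCHASTIC OPTIMAL CONTROL

The model of [5] has dynamics
$$dX_t=A(t,X_t)dt+B(t,X_t)(u_t\,dt+\sigma\,dW_t),\qquad 0\le t\le T,$$
with $X_0$ given, $B$ of full column rank and $\sigma$ invertible. The cost is
$$\phi(X_T)+\int_0^T\big(V(t,X_t)+\tfrac12\|Ru_t\|^2\big)dt,$$
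and the matching condition is $\sigma\sigma^\top=\lambda_0(R^\top R)^{-1}$. After rescaling $u$, $B$ and the cost, we have $\sigma=R=I$ and $\lambda_0=1$.

Under the usual Lipschitz conditions, the path of $X$ and the input path
$$Y_t=W_t+\int_0^tu_s\,ds$$
determine each other causally. The total cost therefore has the form
$$C=F(Y)+E_T,\qquad E_t=\tfrac12\int_0^t\|u_s\|^2ds .$$
We allow the state cost $F$ to be any Borel function of the path with values in $[0,\infty]$. Wiener measure, which is the law of $Y$ under zero control, is denoted by $\mathbb P_0$. The law of $F$ under $\mathbb P_0$ is denoted by $\mu$. We exclude the trivial case $\mu(\{\infty\})=1$.

An *admissible control* is a progressively measurable process $u$ with $E_T<\infty$ almost surely, on any filtered probability space $(\Omega,(\mathcal F_t),\mathbb P)$ that carries a Wiener process $W$. Controls may thus use memory and randomization. Closed-loop equations are solved in the weak sense.

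### 2.1 RISK MEASURES

For $0<\alpha\le1$ and $C\ge0$ we have [19]
$$\mathrm{CVaR}_\alpha(C)=\inf_{b>0}\Big\{b+\tfrac1\alpha\mathbb E(C-b)^+\Big\}=\int_0^\infty\min\Big\{1,\tfrac1\alpha\mathbb P(C>s)\Big\}ds. \tag{1}$$
On the bounded random variables of a standard atomless space, the law-invariant coherent risk measures are exactly the functionals
$$\rho(C)=\sup_{\nu\in\mathcal M}\int\mathrm{CVaR}_\alpha(C)\,\nu(d\alpha), \tag{2}$$
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$ [14, 11]. We use (2) as the definition for all nonnegative costs. The optimal value is $J_\rho=\inf_u\rho(C)$, and we write $J_\alpha$ when $\rho=\mathrm{CVaR}_\alpha$.

### 2.2 PATH INTEGRAL CONTROLS

A $\mu$-integrable function $\psi\ge0$ defines the path integral
$$Z_t=\mathbb E_0[\psi(F)\mid Y_s,\ s\le t],\qquad dZ_t=\zeta_t\cdot dY_t, \tag{3}$$
where $\zeta$ is given by martingale representation. In the model above, $Z_t$ is a function of time, state and accumulated state cost. When smooth, it solves a linear backward equation and $\zeta=B^\top\partial_xZ$.

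We call $u$ a *path integral control* if it is $\zeta_t$ times a scalar gain computed from the past of $Z$. The controls of [5] with risk parameter $\theta\ne1$ are the case
$$\psi(y)=e^{(\theta-1)y},\qquad u_t=\frac{\zeta_t}{(1-\theta)Z_t}. \tag{4}$$

### 2.3 CHANGE OF MEASURE

For an admissible control and $s>0$, put
$$\ell_t=\int_0^tu\cdot dW+E_t=\int_0^tu\cdot dY-E_t,\qquad \tau_s=\inf\{t:E_t>s\}\wedge T .$$
By the theorems of Novikov and Girsanov, $\mathbb P^s=e^{-\ell_{\tau_s}}\mathbb P$ is a probability measure under which $W+\int_0^{\cdot\wedge\tau_s}u\,dt$ is a Wiener process. On $\{E_T\le s\}$ we have $\tau_s=T$, and this process equals $Y$.

**Lemma 2.1** *For every Borel function $\psi\ge0$ and every event $D\subset\{E_T\le s\}$,*
$$\mathbb E[e^{-\ell_T}\psi(F)]\le\int\psi\,d\mu,\qquad \mathbb P(D)^2\le e^{2s}\,\mathbb E[e^{-\ell_T};D].$$

*Proof:* The remark above gives $\mathbb E[e^{-\ell_T}\psi(F);E_T\le s]\le\int\psi\,d\mu$, and we let $s\to\infty$. The process $e^{\ell_t-2E_t}$ is a positive local martingale, so $\mathbb E[e^{\ell_T};D]\le e^{2s}$. The second inequality follows by Cauchy–Schwarz. □

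## 3 PATH INTEGRAL CONTROL OF CVaR

Let $L_s$ be normal with mean $s$ and variance $2s$, so that $\mathbb Ee^{-L_s}=1$. Define
$$f(s,v)=\mathbb E(v-L_s)^+,\qquad g(s,v)=\mathbb E\,e^{-\max(v,L_s)}.$$
Write $\Phi$ for the standard normal distribution function. For $s>0$ and $d=(v-s)/\sqrt{2s}$,
$$f=\sqrt{2s}\,\big(d\,\Phi(d)+\Phi'(d)\big),\qquad g=e^{-v}\Phi(d)+\Phi(-d-\sqrt{2s}),\qquad \partial_vg=-e^{-v}\Phi(d).$$
Thus $g(s,\cdot)$ decreases strictly from 1 to 0. Let $v(s,\cdot)$ be its inverse, and put $\chi(s,z)=-\partial_vg(s,v(s,z))$. The function $\chi$ is smooth and positive on $(0,\infty)\times(0,1)$.

Fix a budget $b>0$, and let $Z$ be the path integral (3) with
$$\psi(y)=e^{-(y-b)^+}.$$
Set $v_b=v(b,Z_0)$ and $f_b=f(b,v_b)$, and define the control $u^b$ by
$$u^b_t=\begin{cases}\zeta_t/\chi(b-E_t,Z_t)&\text{while }E_t<b,\\ \zeta_t/Z_t&\text{afterwards.}\end{cases} \tag{5}$$
If $Z_0=1$ we set $f_b=0$ and $u^b=0$. Since $\chi(s,z)\le z$, the control starts with a gain larger than the risk neutral one, as in (4) with $\theta>0$. It becomes risk neutral once the budget is spent.

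**Theorem 3.1** *For every state cost $F\ge0$ and every $b>0$, the feedback (5) defines an admissible control. Its total cost $C^b$ satisfies*
$$\mathbb E(C^b-2b)^+\le f_b\le\inf_u\mathbb E(C-b)^+. \tag{6}$$
*Consequently, for every $0<\alpha\le1$ the number $\Lambda_\alpha=\inf_{b>0}\{b+f_b/\alpha\}$, which depends only on $\mu$ and $\alpha$, satisfies*
$$\Lambda_\alpha\le J_\alpha\le\inf_{b>0}\mathrm{CVaR}_\alpha(C^b)\le2\Lambda_\alpha. \tag{7}$$

*Proof:* By (1), inequality (6) gives $J_\alpha\ge\Lambda_\alpha$ and $\mathrm{CVaR}_\alpha(C^b)\le2b+f_b/\alpha$. So it suffices to prove (6). If $Z_0=1$, then $F\le b$ almost surely and (6) is clear. Assume $Z_0<1$.

Let $h$ be Lipschitz and $w(s,v)=\mathbb Eh(v-L_s)$. Then $\partial_sw=\partial_v^2w-\partial_vw$ for $s>0$, and $\partial_vw$ is bounded. For any admissible control and any stopping time $\tau$ with $E_\tau\le b$,
$$\mathbb E\,w(b-E_\tau,v-\ell_\tau)=w(b,v). \tag{8}$$
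Indeed, with $b+\epsilon$ in place of $b$, Itô's formula gives $dw=-\partial_vw\;u\cdot dW$ up to time $\tau$. This is a martingale, and we let $\epsilon\downarrow0$.

*Lower bound.* Take $h(v)=\min_{y\ge0}(y+e^{v-y})=v^++\min(1,e^v)$. Then $w=f+e^vg$. Since $\mathbb Ee^{-L_s}=1$,
$$w(s,v)\le y+e^{v-y}\qquad\text{for all }y\ge0. \tag{9}$$
Consider a control with $\mathbb E(C-b)^+<\infty$, and let $\tau=\tau_b$. Put
$$y=\mathbb E\big[(F-b)^++(E_T-b)^+\,\big|\,\mathcal F_\tau\big].$$
Then $y\ge0$ and $\mathbb Ey\le\mathbb E(C-b)^+$. The variable $E_T-E_\tau=(E_T-b)^+$ is integrable, so $\int_\tau^Tu\cdot dW$ has conditional mean zero. Hence
$$y=\mathbb E\big[(F-b)^++\ell_T-\ell_\tau\,\big|\,\mathcal F_\tau\big].$$
Jensen's inequality and Lemma 2.1 give
$$\mathbb Ee^{-\ell_\tau-y}\le\mathbb Ee^{-\ell_T-(F-b)^+}\le Z_0 .$$
By (8) and (9),
$$f_b+e^{v_b}Z_0=w(b,v_b)\le\mathbb E\big[y+e^{v_b-\ell_\tau-y}\big]\le\mathbb E(C-b)^++e^{v_b}Z_0 .$$
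This is the second inequality in (6).

*Existence of the control.* Work under $\mathbb P_0$. Along each path, solve
$$ds_t=-\frac{\|\zeta_t\|^2}{2\chi(s_t,Z_t)^2}\,dt,\qquad s_0=b,$$
up to the first time $S$ at which $s$ reaches 0, $Z$ reaches $\{0,1\}$, or $t=T$. The right side is locally Lipschitz in $s$, so the solution is unique and adapted. Before $S$ put $u=\zeta/\chi(s,Z)$, so that $E_t=b-s_t$, and put $v_t=v(s_t,Z_t)$.

Apply Itô's formula to $Z_t=g(s_t,v_t)$. The martingale part of $v$ is $-\int u\cdot dY$, so $d\langle v\rangle=2\,dE$. Since $\partial_sg=\partial_v^2g+\partial_vg$, we obtain $\zeta\cdot dY=\partial_vg\,(dv-dE)$. This says $dv=-d\ell$, and hence
$$v_t=v_b-\ell_t .$$
As $E_S\le b$, the process $\ell$ has a finite limit at $S$. Therefore $Z_S=g(s_S,v_S)>0$. If $s_S>0$, then also $Z_S<1$, and so $S=T$.

After $S$ put $u=\zeta/Z$ as long as $Z>0$. The process $D_t=e^{\ell_{t\wedge S}}Z_t/Z_{t\wedge S}$ is a nonnegative martingale of mean one, and $dD=D\,u\cdot dY$ while $D>0$. Let $\mathbb P=D_T\mathbb P_0$. Under $\mathbb P$, almost every path of $Z$ is bounded away from zero, so $E_T<\infty$. By Girsanov's theorem $W=Y-\int u\,dt$ is a Wiener process, and the control is admissible.

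*Upper bound.* Jensen's inequality gives $-\log g(s,v)\le\mathbb E\max(v,L_s)=s+f(s,v)$. Therefore
$$-\log Z_S\le s_S+f(s_S,v_S). \tag{10}$$
On $\{s_S>0\}$ we have $S=T$, $E_T=b-s_S$ and $(F-b)^+=-\log Z_S$. By (10), $C^b\le2b+f(s_S,v_S)$.

On $\{s_S=0\}$ we have $E_S=b$. For $t\ge S$ the process $-\log Z_t+E_t-b$ is nonnegative and has differential $-u\cdot dW$, so it is a supermartingale. Its final value is $(F-b)^++E_T-b\ge(C^b-2b)^+$. By (10), its initial value is at most $f(s_S,v_S)$.

In both cases $\mathbb E[(C^b-2b)^+\mid\mathcal F_S]\le f(s_S,v_S)$. The right side has expectation $f_b$ by (8). □

## 4 GENERAL RISK MEASURES

A general risk measure weighs many levels of the cost at once, and these levels compete for the same control effort. We therefore describe the whole tail of the cost distribution.

A *schedule* for $\mu$ consists of levels $b_j=4^jb$, $j\ge0$, with $b>0$, and numbers $n_0\ge n_1\ge\cdots$ such that
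$$n_j\ge\mu\big((b_j,\infty]\big),\qquad n_0\le1-\tfrac14e^{-2b}. \tag{11}$$
Put $n_{-1}=1$ and $\delta_j=\log(n_{j-1}/n_j)$. The *profile* of the schedule is
$$p_j=n_j\exp\Big(-b_j-4\sum_{i=0}^j\sqrt{b_i\delta_i}\Big), \tag{12}$$
with $p_j=0$ if $n_j=0$. Informally, $n_j$ is the uncontrolled probability of being in trouble at level $j$. The exponential is the reduction bought by spending about $b_i$ at each level $i\le j$.

**Theorem 4.1** *Let $F\ge0$ be any state cost, with uncontrolled law $\mu$.*

*(a) For every admissible control and every $b>0$ with $\mathbb P(C>b)\le\frac12$, there is a schedule with first level $b$ such that $\mathbb P(C>b_j)\ge p_j$ for all $j$.*

*(b) For every schedule there is an admissible path integral control such that $\mathbb P(C>10^6b_j)\le3p_j$ for all $j$.*

We first draw the consequences, and then prove the theorem in sections 4.1–4.3. A profile is nonincreasing and tends to zero. It therefore defines a random variable $\xi$ with values in $\{b_0,b_1,\dots\}$ and $\mathbb P(\xi>b_j)=p_j$. Let $\Gamma_\rho$ be the infimum of $\rho(\xi)$ over all schedules. This optimization involves only $\mu$ and $\rho$.

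**Corollary 4.2** *Let $F\ge0$ be any state cost.*

*(i) For every risk measure (2) we have $\frac16\Gamma_\rho\le J_\rho\le3\cdot10^6\,\Gamma_\rho$. The upper bound already holds for the infimum over path integral controls.*

*(ii) Let $C'$ be the cost of any admissible control in any problem with the same $\mu$, and let $s_0>0$. Then a path integral control for $F$ satisfies*
$$\mathbb P(C>4\cdot10^6s)\le3\,\mathbb P(C'>s)\qquad\text{for all }s\ge s_0 .$$

*Proof:* (i) The control in (b) has $\mathbb P(C>10^6s)\le3\mathbb P(\xi>s)$ for all $s$. By (1) and (2), $\rho(C)\le3\cdot10^6\rho(\xi)$.

Conversely, take a control with $\rho(C)<\infty$, and note that $\mathbb EC\le\rho(C)$. By Markov's inequality, (a) applies with $b=2\mathbb EC+\epsilon$. It gives $\mathbb P(\xi>s)\le\mathbb P(4C>s)$ for $s\ge b$. Hence $\rho(\xi)\le b+4\rho(C)\le6\rho(C)+\epsilon$.

(ii) Let $b$ be the least number $\ge s_0$ with $\mathbb P(C'>b)\le\frac12$. The claim is trivial if there is none, and also for $s<b$. Apply (a) to $C'$, and apply (b) to the resulting schedule. For $s\ge b$, use the level with $s\le b_j<4s$. □

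### 4.1 EVERY CONTROL DEFINES A SCHEDULE

Given an admissible control and $b>0$, put $n_{-1}=1$ and
$$n_j=1-\mathbb E[e^{-\ell_T};C\le b_j].$$
This sequence is nonincreasing, and $n_j\ge\mu((b_j,\infty])$ by Lemma 2.1.

**Lemma 4.3** *If $n_j>0$, then*
$$\mathbb P(C>b_j)\ge n_j\exp\Big(-b_j-2\sum_{i=0}^j\sqrt{b_i\log(n_{i-1}/n_j)}\Big).$$

*Proof:* Write $\mathbb Q=\mathbb P^{b_j}$, $t_i=\tau_{b_i}$ and $D_i=\{C>b_i\}$, with $t_{-1}=0$ and $D_{-1}=\Omega$. Outside $D_i$ we have $t_i=T$. Hence $D_i\in\mathcal F_{t_i}$, and $\mathbb Q(D_i)=n_i$ for $i\le j$.

Under $\mathbb Q$, the variable $\Delta_i=\int_{t_{i-1}}^{t_i}u\cdot dY$ is a martingale increment with quadratic variation at most $2b_i$. For $\kappa>0$, Jensen's inequality and $D_j\subset D_{i-1}$ give
$$\exp\big(-\kappa\,\mathbb E_{\mathbb Q}[\Delta_i\mid D_j]\big)\le\frac{\mathbb E_{\mathbb Q}[e^{-\kappa\Delta_i};D_{i-1}]}{n_j}\le e^{\kappa^2b_i}\,\frac{n_{i-1}}{n_j}.$$
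Optimizing over $\kappa$ yields $\mathbb E_{\mathbb Q}[\Delta_i\mid D_j]\ge-2\sqrt{b_i\log(n_{i-1}/n_j)}$. Finally, $\ell_{t_j}\ge\sum_{i\le j}\Delta_i-b_j$, and
$$\mathbb P(D_j)=\mathbb E_{\mathbb Q}[e^{\ell_{t_j}};D_j]\ge n_j\exp\mathbb E_{\mathbb Q}[\ell_{t_j}\mid D_j].\qquad\square$$

*Proof of Theorem 4.1(a):* Lemma 2.1 with $D=\{C\le b\}$ gives $1-n_0\ge e^{-2b}/4$, so (11) holds. We have $\sqrt{\log(n_{i-1}/n_j)}\le\sum_{l=i}^j\sqrt{\delta_l}$ and $\sum_{i\le l}\sqrt{b_i}\le2\sqrt{b_l}$. The bound of Lemma 4.3 is therefore at least $p_j$. □

### 4.2 A SINGLE STAGE

The control in (b) consists of stages. Each stage uses a fixed budget to keep a path integral below a threshold.

For $z\ge0$ we have $e^{-(z+1)^2}\le\Phi(-z)\le e^{-z^2/2}$. Both bounds follow from $\Phi(-z)=\frac12e^{-z^2/2}\,\mathbb Ee^{-z|G|}$ with $G$ standard normal, the lower one by Jensen's inequality. Consequently, if $0<m<1$ and $z=-\Phi^{-1}(m)$, then
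$$\sqrt{\log\tfrac1m}-1\le z^+\le\sqrt{2\log\tfrac1m},\qquad z^-\le\sqrt{2\log\tfrac1{1-m}}. \tag{13}$$

Work under $\mathbb P_0$, with a nonnegative martingale $Z$ satisfying $dZ=\zeta\cdot dY$. Suppose that $Z_S=mh$ at a stopping time $S$, where $h>0$ and $0<m<1$. Put $z=-\Phi^{-1}(m)$. The *stage with threshold $h$ and radius $r\ge0$* runs from $S$ until $Z$ reaches $\{0,h\}$ or $t=T$. Its control is $u_t=-ra_t\eta_t$, where
$$N_t=\Phi^{-1}(Z_t/h),\qquad \eta_t=\frac{\zeta_t}{h\,\Phi'(N_t)},\qquad a_t=\exp\Big(-\tfrac12\int_S^t\|\eta\|^2ds\Big).$$

**Lemma 4.4** *The control cost of the stage is at most $r^2/2$. The increment of $\ell=\int u\cdot dY-E$ over the stage is at most*

- *$-rz-r^2/2$, if the stage ends with $Z=h$;*
- *$-rz+r\sqrt{2\log(h/Z_T)}$, if it ends at time $T$ with $0<Z_T<h$.*

*Proof:* Itô's formula gives $dN=\eta\cdot dY+\frac12N\|\eta\|^2dt$, so $d(aN)=a\eta\cdot dY$. Also $\int_S^ta^2\|\eta\|^2ds=1-a_t^2$. Hence
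$$E_t-E_S=\tfrac12r^2(1-a_t^2),\qquad \int_S^tu\cdot dY=-r(z+a_tN_t).$$
The process $aN$ has quadratic variation at most one, so it has a finite limit at the end of the stage. If $Z$ reaches $h$, then $N\to+\infty$. In that case $a\to0$ and the limit of $aN$ is nonnegative, which gives the first bound. In the second case, $-a_TN_T\le N_T^-\le\sqrt{2\log(h/Z_T)}$ by (13). □

### 4.3 EVERY SCHEDULE DEFINES A CONTROL

*Proof of Theorem 4.1(b):* If $n_0=0$, then $F\le b$ almost surely and $u=0$ will do. Otherwise we construct one stage for each $j$ with $n_j>0$. Indices range over these $j$ unless stated otherwise.

*The path integral.* Put $\beta=10^{-4}$, $c=5/\beta$ and $q=1-n_0\ge e^{-2b}/4$. Call $j$ *small* if $b_j\le\beta$, and *large* otherwise. Let $J$ be the largest integer $j\ge0$ with $b_j\le\beta$, whether or not $n_j>0$, and let $J=0$ if $b>\beta$. Define weights
$$\omega_J=1,\qquad \omega_j=\tfrac q2\,4^{-|j-J|}\quad(j\ne J).$$
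The weights on each side of $J$ sum to at most $q/6$. By (11) we can choose $\kappa\ge0$ such that
$$\psi(y)=\kappa+\sum_j\frac{\omega_j}{n_j}\,\mathbf 1\{y>b_j\}$$
has mean $Z_0=1+q/3$ under $\mu$. Let $Z$ be its path integral (3).

*The stages.* Define nondecreasing thresholds by
$$h_{-1}=Z_0,\qquad h_j=\frac1{n_j}\quad(0\le j\le J),\qquad h_j=h_{j-1}+\frac{\omega_j}{n_j}\quad(j>J).$$
Put $m_j=h_{j-1}/h_j$ and $z_j=-\Phi^{-1}(m_j)$. Note that $m_0=(1-q)(1+q/3)\le1-2q/3$.

Let $T_j$ be the first time that $Z$ reaches $h_j$, with $T_j=\infty$ if it never does, and let $H_j=\{T_j\le T\}$. Stage $j$ starts at $T_{j-1}$, has threshold $h_j$, and has radius
$$r_j=\begin{cases}4\sqrt{b_j}\;\mathbf 1\{z_j\ge0\}&j\text{ small},\\ 2\sqrt{cb_j}+2z_j^-&j\text{ large}.\end{cases}$$
Outside the stages the control is zero. A small stage with $m_j=1$ is empty. Write $\gamma_j=r_jz_j+r_j^2/2$, with $\gamma_j=0$ if $r_j=0$.

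*Small stages.* Here $\log(1/m_j)\ge\delta_j-\log\frac43$, so (13) gives $z_j^+\ge\sqrt{\delta_j}-2$. Hence
$$\gamma_j\ge4\sqrt{b_j}\,z_j^+\ge4\sqrt{b_j\delta_j}-8\sqrt{b_j}. \tag{14}$$
The terms $8\sqrt{b_j}$ sum over the small indices to at most $16\sqrt\beta$.

*Large stages.* We claim that
$$\min\big\{1-m_j,\ n_jh_j,\ e^{-\delta_j}/m_j\big\}\ge e^{-cb_j}. \tag{15}$$
A large index satisfies $j=0$ or $j>J$. For $j=0$, all three numbers are at least $e^{-2b}/6$. For $j>J$, we use $\omega_i\le n_ih_i\le7/6$, valid for $i\ge J$, together with
$$1-m_j=\frac{\omega_j}{n_jh_j},\qquad \frac{e^{-\delta_j}}{m_j}=\frac{n_jh_j}{n_{j-1}h_{j-1}}.$$
All three numbers are then at least $6\omega_j/7\ge e^{-2b}4^{J-j}/10$, and $4^{j-J}\le4b_j/\beta$. Put $x=b_j/\beta>1$. In both cases the minimum is at least $e^{-2b}/(40x)\ge e^{-5x}$, which proves (15).

From (13), (15) and $cb_j>1$ we get $z_j^-\le\sqrt{2cb_j}$ and $z_j^+\ge\sqrt{\delta_j}-2\sqrt{cb_j}$. Since $2c-8\sqrt c\ge c+1$,
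$$\gamma_j=r_j\big(z_j^++\sqrt{cb_j}\big)\ge4\sqrt{b_j}\,z_j^++2cb_j\ge4\sqrt{b_j\delta_j}+(c+1)b_j. \tag{16}$$
Moreover, $r_j^2/2\le12cb_j$ for every stage, small or large. Stages $0,\dots,j$ therefore cost at most $16cb_j$ together. As $16c+1\le10^6$,
$$\{C>10^6b_j\}\subset H_j\cup\big(\{F>b_j\}\setminus H_j\big). \tag{17}$$

*Reaching a threshold.* On $H_j$, Lemma 4.4 gives $\ell_{T_j}\le-\sum_{i\le j}\gamma_i$. The maximal inequality gives $\mathbb P_0(H_j)\le Z_0/h_j$. This is at most $\frac43n_j$ for small $j$, and at most $\frac43n_je^{cb_j}$ for large $j$ by (15). With (14) and (16) we find
$$\mathbb E_0[e^{\ell_{T_j}};H_j]\le\tfrac43e^{16\sqrt\beta+\beta}p_j\le1.6\,p_j. \tag{18}$$

This bound also proves admissibility. The control stopped at $T_j$ has bounded cost, so it is admissible under the probability measure $\mathbb Q_j=e^{\ell_{T_j\wedge T}}\mathbb P_0$. If there is a last stage, let $\mathbb P$ be the corresponding $\mathbb Q_j$. Otherwise, let $\mathbb P$ have density $e^{\ell_T}$ on $\bigcup_jH_j^c$ and density zero elsewhere. Then $\mathbb P=\mathbb Q_j$ on $H_j^c$, and $\mathbb Q_j(H_j)\to0$ by (18). It follows that $\mathbb P$ is a probability measure under which $E_T<\infty$ and $Y-\int u\,dt$ is a Wiener process. In either case
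$$\mathbb P(H_j)=\mathbb Q_j(H_j)\le1.6\,p_j .$$

*High cost without reaching the threshold.* If $j\ge J$ and $F>b_j$, then
$$Z_T=\psi(F)\ge\sum_{i=J}^j\omega_i/n_i=h_j,$$
so $H_j$ occurs. It remains to consider $j<J$, in which case stages $0,\dots,j$ are all small. Put $\lambda=\log(1/\omega_j)$.

On $\{F>b_j\}\setminus H_j$ we have $Z_T\ge\omega_jh_j>0$. Let $i\le j$ be the first index for which $H_i$ fails. We claim that each stage $l\le j$ contributes at most $4\sqrt{b_l}\,(\sqrt{2\lambda}-z_l^+)$ to $\ell_T$.

- For $l<i$, the stage has reached its threshold, and we use Lemma 4.4 and (14).
- For $l=i$, we use the second bound of Lemma 4.4, since $h_i/Z_T\le1/\omega_j$. If $z_i<0$, the contribution is zero and the claim is clear.
- For $i<l\le j$, the contribution is zero. Here $m_l\ge h_i/h_j>Z_T/h_j\ge\omega_j$, so $z_l^+\le\sqrt{2\lambda}$ by (13).

Summing and using (14),
$$\ell_T\le-4\sum_{l\le j}\sqrt{b_l\delta_l}+16\sqrt\beta+8\sqrt{2\lambda b_j}.$$
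With $k=J-j\ge1$, we have $\lambda\le\log8+2\beta+k\log4\le4^k$ and $b_j\le4^{-k}\beta$. The last term is thus at most $12\sqrt\beta$. Since $\mathbb P_0(F>b_j)\le n_j$,
$$\mathbb P\big(\{F>b_j\}\setminus H_j\big)\le e^{28\sqrt\beta+\beta}p_j\le1.4\,p_j .$$
By (17), $\mathbb P(C>10^6b_j)\le3p_j$.

Finally, suppose that $n_j=0$. Then $F\le b_j$ almost surely and all stages have index below $j$. Hence $C\le10^6b_j$ almost surely. □

## 5 PIECEWISE CONSTANT COSTS

Two examples with targets and threats, of the kind studied in [5], show the limits of the results above.

### 5.1 THE FACTOR TWO

The law $\mu$ does not record the order in which uncertainty is resolved. This order can change the optimal CVaR by a factor arbitrarily close to 2.

**Proposition 5.1** *For every $0<a<1$ and $\eta>0$ there are a level $\alpha$ and state costs $F,F'$, with values in $\{0,1,3\}$ and the same uncontrolled law, such that*
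$$J_\alpha(F)\ge1+a,\qquad J_\alpha(F')\le1+\eta .$$
*In particular, neither the constant 1 nor the constant 2 in $\Lambda_\alpha\le J_\alpha\le2\Lambda_\alpha$ can be improved.*

*Proof:* Let $Y$ be scalar. Take $I$ large, and put
$$\epsilon=e^{-I},\qquad \pi=\epsilon+\tfrac1{30}(1-\epsilon),\qquad \alpha=\tfrac12\epsilon\,e^{-1-2\sqrt{aI}}.$$
Choose events $S_1,S_1'$ determined by $Y_{T/2}$, with $\mathbb P_0$-probabilities $\epsilon$ and $\pi$. Choose events $S_2,S_2'$ determined by $Y_T-Y_{T/2}$, with probabilities $1/30$ and $\epsilon/\pi$. Define
$$F=\begin{cases}3&\text{on }S_1,\\0&\text{on }S_2\setminus S_1,\\1&\text{otherwise,}\end{cases}\qquad F'=\begin{cases}3&\text{on }S_1'\cap S_2',\\0&\text{on }S_1'\setminus S_2',\\1&\text{otherwise.}\end{cases}$$
These costs have the same law. Both are end costs for the state $(Y_{t\wedge T/2},Y_t)$.

Consider any control for $F$, and let $D=S_1\cup\{E_{T/2}>a\}$. Apply Lemma 4.3 on $[0,T/2]$ to the state cost $3\cdot\mathbf 1_{S_1}$, with $j=0$ and $b=a$. Its bound increases with $n_0$, and $n_0\ge\epsilon$, so $\mathbb P(D)\ge2\alpha$.

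Conditionally on $D$, Lemma 2.1 applies to the increments on $[T/2,T]$ and gives
$$\mathbb P\big(S_2,\ E_T-E_{T/2}\le1\ \big|\ D\big)^2\le e^2/30<\tfrac14 .$$
On the rest of $D$ we have $C>1+a$. Thus $\mathbb P(C>1+a)\ge\alpha$, and $J_\alpha(F)\ge1+a$.

For $F'$, apply no control until $T/2$. If $S_1'$ occurs, run one stage on the conditional probability of $S_2'$, with threshold 1 and radius $\sqrt2$. Then $C\le4$ always, and $C\le1$ unless $F'=3$. By Lemma 4.4,
$$\mathbb P(F'=3)\le\epsilon e^{-\sqrt2z},\qquad z=-\Phi^{-1}(\epsilon/\pi)=(1+o(1))\sqrt{2I}.$$
Since $a<1$, this is $o(\alpha)$ as $I\to\infty$. Hence $J_\alpha(F')\le1+3\mathbb P(F'=3)/\alpha\to1$. □

### 5.2 A SINGLE THREAT

Let $F=\infty$ on an event of uncontrolled probability $0<\epsilon<1$, and $F=0$ elsewhere. The minimal expected cost is $-\log(1-\epsilon)$, which is asymptotic to $\epsilon$. We consider CVaR at level $\alpha=\epsilon$.

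**Proposition 5.2** *In this problem:*

*(i) $J_\epsilon\to0$ as $\epsilon\to0$.*

*(ii) Every admissible control of the exponential form (4), for any $\theta$, has $\mathrm{CVaR}_\epsilon(C)\ge c_0$, where $c_0>0$ is an absolute constant.*

*(iii) Every admissible control has $\mathrm{CVaR}_\epsilon(C)\ge\min\{1,\epsilon/(200\,\mathbb EC)\}$.*

By (i) and (ii), tuning $\theta$ in (4) gives no constant-factor guarantee. By (i) and (iii), no single control is within a fixed factor of optimal for both the mean and CVaR as $\epsilon\to0$. The control in Corollary 4.2(i) must therefore depend on the risk measure.

*Proof:* (i) We have $1-g(b,v)=e^{-v}\,\mathbb E[e^{(v-L_b)^+}-1]\ge e^{-v}f(b,v)$. Since $Z_0=1-\epsilon$, this gives $f_b\le\epsilon e^{v_b}$. By (1) and (6), $J_\epsilon\le2b+e^{v_b}$. For each fixed $b$ we have $v_b\to-\infty$ as $\epsilon\to0$.

(ii) The path integral is finite only for $\theta<1$. Put $w=1/(1-\theta)$. We may assume that $C<\infty$ almost surely, so $Z_T=1$. The process $U=-w\log Z$ satisfies
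$$U_0\ge w\epsilon,\qquad U_T=0,\qquad dU=-u\cdot dW-(2-1/w)\,dE .$$
In the clock $2E_t$ it is a Wiener process with drift $-1+1/(2w)$. It must reach zero almost surely, so $w\ge\frac12$.

Hence $\mathbb P(C>1)$ is at least the probability that a Wiener process with drift $-1$, started at $x=\epsilon/2$, stays positive up to time 2. This probability is
$$\Phi\big(\tfrac{x-2}{\sqrt2}\big)-e^{2x}\Phi\big(\tfrac{-x-2}{\sqrt2}\big).$$
It is positive for $x>0$ and has positive derivative at $x=0$. So it is at least $c_0\epsilon$ for some $0<c_0\le1$, and the claim follows from (1).

(iii) Assume $\mathbb EC<\infty$, so that $C=E_T$. Put $p=\mathbb P(C>1)\le\mathbb EC$ and $\tau=\tau_1$. Lemma 2.1 and $\mathbb Ee^{-\ell_\tau}=1$ give $\mathbb E[e^{-\ell_\tau};C>1]\ge\epsilon$.

Let $G$ be the event that $\ell$ reaches $-1$ by time $\tau$. Doob's inequality for $\int u\cdot dW$ gives $\mathbb P(G)\le2\mathbb EC$. The process $e^{-2\ell-2E}$ is a positive local martingale. Starting it when $\ell$ first reaches $-1$ gives $\mathbb E[e^{-2\ell_\tau};G]\le e^4\mathbb P(G)$. By Cauchy–Schwarz,
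$$\epsilon\le ep+\sqrt{2e^4p\,\mathbb EC}\le(e+\sqrt2e^2)\sqrt{p\,\mathbb EC}\le\sqrt{200\,p\,\mathbb EC}.$$
Finally, (1) gives $\mathrm{CVaR}_\epsilon(C)\ge\min\{1,p/\epsilon\}$. □

## 6 DISCUSSION

For the exponential criterion, the optimal value is a function of the distribution of the uncontrolled cost, and the optimal control follows the gradient of one path integral. For nonnegative costs, both properties persist up to a constant factor under every law-invariant coherent risk measure. The fixed parameter $\theta$ is replaced by a reshaped state cost and a gain that depends on the effort already spent. Proposition 5.1 shows that the first property cannot hold exactly. It does not exclude better controls that use more information about the system.

Multiplicative guarantees also tolerate a mismatch between noise and control cost. Suppose that the true control cost rate, which may depend on the state, lies between $\frac12\|u\|^2$ and $\frac K2\|u\|^2$. The true total cost then lies between $C$ and $KC$, so our approximation ratios are multiplied by at most $K$.

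We have assumed that the path integral and its gradient are available exactly. Estimating them can be expensive, especially for rare events, and we make no claim about sampling cost. The constants in section 4 were not optimized and are too large to serve as practical bounds. The best ratio to which $\mu$ determines $J_\rho$, uniformly over all risk measures (2), lies between 2 and $1.8\cdot10^7$, and its value is open.
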